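# Private Ad Selection Needs an Unbounded Number of Rounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the framework of Götz and Nath, a server sends $k$ ads to a phone and the phone displays the best one. The server chooses the ads from privately gathered statistics. We ask how many rounds of gathering this choice needs. Our lower bounds are worst-case. They hold for all protocols that see user data only through sums with Gaussian noise or through pure locally private messages, at constant privacy levels. Queries and computation are unrestricted, and users may return in every round. With polynomially many users, one round guarantees only an $O(\log^4 k/k)$ fraction of the optimal revenue. A single ad already earns a $1/k$ fraction. For every fixed $r$ and large $k$, with $h=\lfloor k^{1/7^r}\rfloor$, $r$ rounds guarantee only an $O(1/h)$ fraction, even with $e^{\sqrt h}$ users. A constant fraction therefore requires $\Omega(\log\log k)$ rounds if the number of users is quasi-polynomial. For $n$ ads, $O(\log n)$ rounds suffice, up to a small additive error. The gap between these two bounds remains open.**

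## I. Introduction

An ad server that does not know a user's context can send several ads and let the phone choose. Götz and Nath [1] built a system on this idea from two modules. The first gathers statistics about contexts and clicks, using noisy sums and no trusted server. The second uses the statistics to select $k$ ads. Selection generalizes maximum coverage, and a greedy algorithm achieves a $1-1/e$ approximation when the statistics are exact.

The design leaves a question open: *do privately gathered statistics contain enough information to select good ads?* When contexts have many attributes, almost every context is rare, and the server cannot estimate their distribution. It could instead run the greedy algorithm interactively, asking users for marginal gains $k$ times. But rounds are expensive when phones answer only while charging, and in the experiments of [1] a user takes part in two batches on average. One would like a small, fixed number of well-chosen batches to suffice. The authors also observe on their data that revenue lost to private statistics can be recovered by sending more ads.

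We show that in the worst case no fixed number of batches suffices, and that with one batch, sending more ads does not help. Below, a protocol is *$B$-bounded* if it has at most $B$ users and either sees only sums with Gaussian noise at least as large as their sensitivity, or is $\epsilon$-locally private with $\epsilon\le\ln B$.

**One Round.** There are instances with $\mathrm{poly}(k)$ ads in which $k$ ads reach almost every user, yet every $B$-bounded one-round protocol reaches only an $O(\log^4B/k)$ fraction of them, for $B\ge k$. This persists if the protocol may send $k^C$ ads for any fixed $C$. Since the best single ad earns a $1/k$ fraction of the optimum, the worst-case advantage of sending $k$ ads is lost up to logarithmic factors.

**Several Rounds.** Let $h=\lfloor k^{1/7^r}\rfloor$, and suppose $h\ge49r^6$. There are instances with at most $k^5$ ads in which the optimum is at least $1-1/h$, while every $e^{\sqrt h}$-bounded $r$-round protocol earns at most $6/h$. Every fixed number of rounds thus loses a polynomial factor, even with exponentially many users. The same instances can be solved with one more round and polynomially many users.

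**Approach.** We encrypt one coverage instance inside another. Each ad is replaced by a group of ads, and a secret key marks some of them as true. Whether a user liked the original ad is, with high probability, the OR of her responses to the true ads, so coverage is preserved. A query chosen without the key learns almost nothing about the original instance. The key itself leaks in one round, but we prove that a round removes at most one layer of encryption. We then stack $r$ layers.

The paper contains the following results.

- A theorem that $r$ layers of encryption withstand $r$ rounds of noisy sums or pure local privacy, even when the same users answer in every round (Section IV).
- The worst-case one-round approximation ratio for polynomially many users, up to logarithmic factors (Section V-A).
- The lower bound for $r$ rounds, and an exponential separation between $r$ and $r+1$ rounds on the hard instances (Sections V-B and V-C).
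- For comparison, an $r$-round protocol that loses a factor $O(n^{1/r})$ and a small additive term (Section VI).

The lower bounds do not cover general secure computation between servers, which can emulate a trusted party.

## II. Related Work

**Private Ad Selection.** The problem and the noisy-sum protocol come from [1]. Goel et al. [2] study the delivery of $k$ results under geographic privacy on the line. With a trusted server, the exponential mechanism [3] finds a near-optimal set from $O(k\log n)$ users in one round, at constant accuracy and privacy. Gupta et al. [4] give efficient algorithms and additive lower bounds in that model. Ullman [5] and Asi et al. [6] prove lower bounds for selecting one item from local messages and from Gaussian sums, respectively. That task has a one-round solution with polynomially many users.

**Interaction in Private Protocols.** Kasiviswanathan et al. [7] relate local privacy to statistical queries. They separate one round from two with a problem in which one part of the data holds the key to another. Daniely and Feldman [8] and Dagan and Feldman [9] prove exponential one-round lower bounds for linear classification, and [9] also treats convex optimization. The authors of [9] leave few-round protocols open and note that returning users may require a different approach. Joseph, Mao and Roth [10] separate $r$ from $r+1$ rounds for pointer chasing when each user speaks once. We know of no earlier lower bound for maximum coverage that is superpolynomial in the number of ads in either of our models.

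**Adaptivity of Submodular Maximization.** With value queries, general monotone submodular functions need $\Omega(\log n/\log\log n)$ rounds [11], and $O(\log n)$ rounds suffice [12]. Coverage functions cannot be optimized from random samples of their values [13]. These lower bounds do not apply here, because our server may ask for any function of a user's entire record.

**Techniques.** Lemma 4.3 is a version of Špalek's dual polynomial for OR [14], as generalized by Bun and Thaler [15]. Reading such a polynomial as a secret-sharing scheme is due to Bogdanov et al. [16]. Matching moments and then hiding them at a random location is a standard route to statistical query lower bounds [17], also taken in [9]. What we add is an encryption that maps coverage instances to coverage instances, and the proof that its layers compose. Section VI adapts the multiplicative growth rule of Luby and Nisan [18] and Young [19].

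## III. The Framework

### A. Ad Selection

There are $n$ ads. Showing ad $a$ in context $c$ earns $u(c,a)=p_a\cdot\mathsf{CTR}(a|c)$, scaled to lie in $[0,1]$. Fix the information that a user discloses at delivery time, and let $D$ be the distribution of contexts given that information. A set $A$ of ads earns

$$\mathrm{Rev}(A)=\mathbb E_{c\sim D}\max_{a\in A}u(c,a).$$

We write $\mathrm{OPT}$ for the maximum over $|A|\le k$.

Our lower bounds use *coverage instances*. A context is the set $S$ of ads that the user likes, and $u(S,a)$ is $1$ if $a\in S$ and $0$ otherwise. Thus prices and click-through rates are public, and only $D$ is unknown.

### B. Protocols

There are $N$ users with independent contexts $c_j\sim D$. In each of $r$ rounds, the server chooses requests from its *view*, which consists of its coins and everything it has received. At the end it outputs a set of ads. We consider two kinds of protocol.

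► **Aggregated.** User $j$ has private coins $\omega_j$, kept across rounds. In round $i$ the server chooses maps $\phi_{i,j}$ into the Euclidean unit ball of a common finite dimension. It receives

$$\sum_j\phi_{i,j}(c_j,\omega_j)+\xi_i,\qquad \xi_i\sim\mathcal N(0,\sigma^2I),$$

with fresh noise. This models any batch of calls to the Count protocol of [1], normalized by its $L_2$-sensitivity. The calibration in [1] has $\sigma\ge1$. An absent user corresponds to $\phi_{i,j}=0$.

► **Local.** In round $i$, user $j$ sends a message $z_i$ from a countable set with probability $R_{i,j}(z_i\mid c_j)$. The rule may depend on the view so far, including her own earlier messages. Along every possible execution, changing $c_j$ changes $\prod_{i\le\ell}R_{i,j}(z_i\mid c_j)$ by a factor of at most $e^\epsilon$, for every $\ell$. This is fully interactive $\epsilon$-local differential privacy.

A protocol is *$B$-bounded* if $N\le B$ and it is either aggregated with $\sigma\ge1$ or local with $\epsilon\le\ln B$.

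### C. Baselines

Both models can estimate the means of $Q$ functions with values in $[0,1]$, each to within $\tau$, in one round. Give each function its own group of users, and apply a noisy sum or randomized response. For fixed $\sigma$ or $\epsilon$, a total of $\mathrm{poly}(Q,1/\tau,\log(1/\alpha))$ users makes the failure probability at most $\alpha$.

In particular, one round can find a nearly best single ad. Since $\mathrm{Rev}$ is subadditive, the best single ad earns at least $\mathrm{OPT}/k$.

## IV. Encrypting Contexts

For a function $q$ and a measure $P$, we write $q(P)=\int q\,dP$.

### A. One Layer per Round

A *cipher* from a finite set $X$ to a finite set $X'$ consists of a random key $\kappa$ and a distribution $\mathrm{Enc}_\kappa(x)$ on $X'$ for each $x\in X$. It is *$\delta$-hiding* if, for all $q:X'\to[0,1]$ and all $x,x'\in X$,

$$\mathbb E_\kappa\big|q(\mathrm{Enc}_\kappa(x))-q(\mathrm{Enc}_\kappa(x'))\big|\le\delta .$$

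The definition protects only against queries chosen without the key. It allows the answers to reveal the key.

Consider ciphers $\mathrm{Enc}^\ell$ from $X_\ell$ to $X_{\ell-1}$, for $\ell=1,\dots,r$, with independent keys $\kappa_\ell$. The set $X_0$ is the set of contexts. For $x\in X_\ell$, let $F_\ell(x)$ be the distribution on contexts obtained by applying $\mathrm{Enc}^\ell,\dots,\mathrm{Enc}^1$ in turn. A user *has plaintext* $x$ if her context is drawn from $F_\ell(x)$. All users share the keys, and their remaining randomness is independent.

*Theorem 4.1:* Let $\ln B\ge7r^3$, and suppose that all $r$ ciphers are $B^{-3r}$-hiding. Run a $B$-bounded $r$-round protocol under any two assignments of plaintexts in $X_r$ to the users. The two joint laws of the keys and the final view are within total variation distance $1/B$.

*Proof:* Put $\delta=B^{-3r}$. Call an $\ell$-round protocol *admissible* if it has at most $B$ users and is either local with $\epsilon\le\ln B$ or aggregated with $\sigma^2\ge\ell/r$. For $\ell\le r$, let $\Delta_\ell$ be the supremum of the distance between two laws of $(\kappa_1,\dots,\kappa_\ell,\text{view})$. The supremum ranges over admissible $\ell$-round protocols and pairs of assignments in $X_\ell$. Clearly $\Delta_0=0$.

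Fix $\ell\ge1$ and two assignments that differ only at user $j$, whose plaintext is $x$ or $x'$.

**Isolating the user.** In a local protocol, let $z_i$ be her message in round $i$ and let $s_i$ be the other messages. In an aggregated protocol, split $\xi_i$ into independent Gaussians of variances $1/r$ and $\sigma^2-1/r$. Let $z_i$ be her contribution plus the first, and let $s_i$ be the other contributions plus the second. Let $W$ consist of the server's coins and all $z_i,s_i$. It determines the view, so it suffices to compare the laws of the keys and $W$.

Define a reference experiment $\mathsf Q$ in which the $z_i$ do not depend on her context. In the aggregated case they are pure noise of variance $1/r$. In the local case they are generated from a fixed context $c_0$. Everything else is unchanged. Given the keys, the law of $W$ when she has context $c$ has the following density with respect to $\mathsf Q$:

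$$\Lambda_W(c)=\mathbb E_\omega\prod_{i\le\ell}\exp\Big(r\langle\phi_{i,j}(c,\omega),z_i\rangle-\tfrac r2\|\phi_{i,j}(c,\omega)\|^2\Big)$$

in the aggregated case, and

$$\Lambda_W(c)=\prod_{i\le\ell}\frac{R_{i,j}(z_i\mid c)}{R_{i,j}(z_i\mid c_0)}$$

in the local case. Indeed, once we condition on the other users' contexts and coins, each $s_i$ has the same law given the past in both experiments. The function $\Lambda_W$ depends only on $W^-$, which is $W$ with $s_\ell$ removed.

**Truncating the density.** We claim that for every $c$, and conditionally on the keys,

$$\mathbb E_{\mathsf Q}(\Lambda_W(c)-B)_+\le\delta .$$

In the local case $\Lambda_W\le B$. In the aggregated case take $p=6r$. Jensen's inequality and the Gaussian moment formula, applied round by round, give

$$\mathbb E_{\mathsf Q}\Lambda_W(c)^{p+1}\le e^{p(p+1)r^2/2}\le B^{p/2}.$$

The claim follows because $(\Lambda-B)_+\le\Lambda^{p+1}/B^p$.

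Let $q_W=\min(\Lambda_W/B,1)$ and $G=|q_W(F_\ell(x))-q_W(F_\ell(x'))|$. The distance between the two experiments is

$$\tfrac12\,\mathbb E_{\mathsf Q}\big|\Lambda_W(F_\ell(x))-\Lambda_W(F_\ell(x'))\big|\le\delta+\tfrac B2\,\mathbb E_{\mathsf Q}G. \tag{1}$$

**The query does not know the key.** Under $\mathsf Q$, the server can generate $z_1,\dots,z_\ell$ itself. Hence $W^-$ is a function of the view of an $(\ell-1)$-round protocol on the other users. This protocol is admissible, since its noise variance in the aggregated case is $\sigma^2-1/r\ge(\ell-1)/r$.

Condition on $\kappa_\ell$ and on the other users' outputs from $\mathrm{Enc}^\ell$. These outputs are plaintexts in $X_{\ell-1}$. Whatever they are, the law of $(\kappa_1,\dots,\kappa_{\ell-1},W^-)$ is within $\Delta_{\ell-1}$ of one fixed law. Therefore, up to distance $\Delta_{\ell-1}$, this tuple is independent of $\kappa_\ell$.

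For a fixed value of the tuple, $v\mapsto q_W(F_{\ell-1}(v))$ is a fixed function from $X_{\ell-1}$ to $[0,1]$. The hiding property bounds the expectation of $G$ over an independent $\kappa_\ell$ by $\delta$. Since $0\le G\le1$, we obtain $\mathbb E_{\mathsf Q}G\le\delta+\Delta_{\ell-1}$.

**Summing over users.** Change the plaintexts one user at a time. By (1),

$$\Delta_\ell\le B\big(\delta+\tfrac B2(\delta+\Delta_{\ell-1})\big)\le B^2\delta+\tfrac12B^2\Delta_{\ell-1}.$$

Induction gives $\Delta_\ell\le B^{2\ell}\delta$, so $\Delta_r\le B^{-r}$. ∎

### B. Hiding All but the Low Moments

Arrange ads $(a,i,s)\in[m]\times[L]\times[M]$ into $m$ *groups* $a$. Each group has $L$ *rows* $(a,i)$, and each row has $M$ ads. A uniformly random key $\kappa:[m]\times[L]\to[M]$ marks one *true ad* $(a,i,\kappa(a,i))$ in every row. Fix $\beta\in(0,1)$.

Given a count vector $y\in\{0,\dots,L\}^m$, generate a context $\mathrm{Emb}_\kappa(y)$ as follows.

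1. Independently for each group $a$, choose $y_a$ of its rows uniformly at random. Let $T$ be the set of chosen rows.
2. Form a *background* $Z$ that contains each ad independently with probability $\beta$.
3. Output $Z$ together with the true ads of the rows in $T$.

For a distribution $Y$ on count vectors, $\mathrm{Emb}_\kappa(Y)$ is the corresponding mixture.

*Lemma 4.2:* Suppose that $\beta M\ge4mL$ and that $Y,Y'$ have the same moments of total degree at most $t$. Then for every $q$ with values in $[0,1]$,

$$\mathbb E_\kappa\big|q(\mathrm{Emb}_\kappa(Y))-q(\mathrm{Emb}_\kappa(Y'))\big|\le2^{-t}.$$

*Proof:* For an ad $e$, let $\chi_e=(\mathbf 1[e\in Z]-\beta)/\sqrt{\beta(1-\beta)}$. The products $\chi_V=\prod_{e\in V}\chi_e$ form an orthonormal basis for functions of $Z$. Let $\hat q(V)$ be the coefficients of $q$, so that $\sum_V\hat q(V)^2\le1$. For a set $U$ of rows, let $U_\kappa$ be the set of their true ads.

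Put $\theta=\sqrt{(1-\beta)/\beta}$. Given $T$, the density of the output with respect to the law of $Z$ is

$$\prod_{e\in T_\kappa}\frac{\mathbf 1[e\in Z]}\beta=\prod_{e\in T_\kappa}(1+\theta\chi_e).$$

Expanding the product gives

$$q(\mathrm{Emb}_\kappa(Y))=\sum_U\Pr_Y[U\subseteq T]\,\theta^{|U|}\,\hat q(U_\kappa).$$

If $U$ has $u_a$ rows in group $a$, then $\Pr[U\subseteq T\mid y]=\prod_a\binom{y_a}{u_a}/\binom L{u_a}$. This is a polynomial in $y$ of degree $|U|$. The terms with $|U|\le t$ are therefore the same for $Y$ and $Y'$.

For $|U|=u$, the set $U_\kappa$ is uniform over $M^u$ possibilities, and different $U$ have disjoint sets of possibilities. Hence $\sum_{|U|=u}\mathbb E_\kappa\hat q(U_\kappa)^2\le M^{-u}$. By Cauchy–Schwarz, the terms of size $u$ contribute at most

$$\theta^u\binom{mL}{u}^{1/2}M^{-u/2}\le\Big(\frac{mL}{\beta M}\Big)^{u/2}\le2^{-u}$$

to the expected difference. Summing over $u>t$ proves the lemma. ∎

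### C. Matching the Low Moments

We use twice the following identity, valid for $1\le j\le s$:

$$\prod_{i\in[s]\setminus\{j\}}\frac{i^2}{|i^2-j^2|}=\frac{2(s!)^2}{(s-j)!\,(s+j)!}\le2. \tag{2}$$

It follows by factoring $i^2-j^2=(i-j)(i+j)$.

*Lemma 4.3 (cf. [14], [15]):* For integers $t\ge1$ and $d\ge2$, there are distributions $P_0,P_1$ on $\{0,\dots,dt^2\}$ with the same first $t$ moments such that $P_0(0)\ge1-7/d$ and $P_1(1)\ge1-7/d$.

*Proof:* On the $t+2$ points $0,1,d,4d,\dots,dt^2$, let $\psi(x)$ be proportional to $1/\prod_{x'\ne x}(x-x')$, scaled so that $\psi(0)=1$. These are the weights of a divided difference of order $t+1$. Thus $\sum_x\psi(x)f(x)=0$ for every polynomial $f$ of degree at most $t$.

We have $\psi(1)=-\prod_j dj^2/(dj^2-1)<0$. By (2),

$$|\psi(dj^2)|\le\frac2{dj^2-1}\le\frac4{dj^2},$$

so the points other than $0$ and $1$ carry total absolute weight at most $7/d$. The positive and negative parts of $\psi$ have equal mass, which is at least $1$. Normalize them to obtain $P_0$ and $P_1$. ∎

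## V. Lower Bounds

### A. One Round

Write $\mathbf 1_y$ for the point mass at $y$, and $e_a$ for the $a$th unit vector. The next lemma conceals which of $m$ groups is special, at a cost independent of $m$.

*Lemma 5.1:* For integers $m,t\ge1$ and $d\ge2$, there are nonnegative measures $J,J_1,\dots,J_m$ on $\{0,\dots,dt^2\}^m$ with the following properties. They have a common mass $\eta\le93(t+1)^2/d$. For every $a$, the measures $\mathbf 1_{e_a}+J_a$ and $\mathbf 1_0+J$ have the same moments of total degree at most $t$.

*Proof:* Take $P_0,P_1$ from Lemma 4.3 and set $\nu=(\mathbf 1_1-P_1)-(\mathbf 1_0-P_0)$. This signed measure has the same moments as $\mathbf 1_1-\mathbf 1_0$ up to degree $t$. In particular it is nonzero and has total mass zero. Its total absolute mass satisfies $\|\nu\|\le28/d$.

For $s\in[0,1]$, let $H_s$ be the product distribution in which each coordinate is drawn from $|\nu|/\|\nu\|$ with probability $s$ and is $0$ otherwise. Let $H_s^{-a}$ be its marginal on the coordinates other than $a$.

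Put $s_j=j^2/(t+1)^2$ for $j\in[t+1]$. Lagrange interpolation gives coefficients $\lambda_j$ with $f(0)=\sum_j\lambda_jf(s_j)$ for all polynomials $f$ of degree at most $t$. By (2), $|\lambda_j|\le2$. Define

$$J=\sum_j\frac{2\|\nu\|}{s_j}H_{s_j},\qquad J_a=J-\sum_j\lambda_j\,\nu\otimes H_{s_j}^{-a},$$

where $\nu$ acts on coordinate $a$. Since $|\nu|\otimes H_s^{-a}\le(\|\nu\|/s)H_s$, each $J_a$ is nonnegative. Since $\nu$ has mass zero, $J_a$ and $J$ have the same mass. That mass is at most $2\|\nu\|(t+1)^2\pi^2/6\le93(t+1)^2/d$.

Consider a monomial $f(y)=y_a^i\,g(y_{-a})$ of degree at most $t$. The expectation $g(H_s^{-a})$ is a polynomial in $s$ of degree at most $t$, with value $g(0)$ at $s=0$. Hence

$$f(J)-f(J_a)=g(0)\int y^i\,d\nu(y)=f(e_a)-f(0).$$

This is the required equality of moments. ∎

*Theorem 5.2:* There is an absolute constant $C$ with the following property. Let $k,b$ be positive integers, let $B\ge\max(k,e^7)$, and suppose that $\rho=C(\ln B)^4/k<1$. There is a distribution over coverage instances with $4b^3k^6$ ads such that:

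1. every instance has $\mathrm{OPT}\ge1-\rho$;
2. every $B$-bounded one-round protocol that outputs at most $bk$ ads has expected revenue at most $\rho$.

*Proof:* Set $t=\lceil3\log_2B\rceil$ and $d=\lfloor k/t^2\rfloor$. For large $C$ we have $d\ge2$. Use the embedding with

$$m=bk,\qquad L=k,\qquad\beta=1/(bk^2),\qquad M=4b^2k^4 .$$

With the measures of Lemma 5.1, define

$$Y_a=\frac{\mathbf 1_{e_a}+J_a}{1+\eta}\quad(a\in[m]),\qquad Y_0=\frac{\mathbf 1_0+J}{1+\eta}.$$

Here $\eta\le186\,t^2(t+1)^2/k$. By Lemma 4.2, the map $a\mapsto\mathrm{Emb}_\kappa(Y_a)$ is a $B^{-3}$-hiding cipher on $\{0,\dots,m\}$.

Choose $\kappa$ and $a^*\in[m]$ independently and uniformly, and let $D=\mathrm{Emb}_\kappa(Y_{a^*})$. With probability at least $1-\eta$, a user's count vector comes from the component $\mathbf 1_{e_{a^*}}$. Her context is then the background plus one random true ad of group $a^*$. The $k$ true ads of that group therefore earn at least $1-\eta$.

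Now fix $\kappa$ and average over $a^*$. A user from this component likes any given ad with probability at most $\beta+1/(mL)=2/(bk^2)$. So $bk$ ads chosen independently of $a^*$, even with knowledge of $\kappa$, earn at most $\eta+2/k$ in expectation.

Compare the real execution with one in which all plaintexts are $0$. By Theorem 4.1, the joint law of $a^*$, the key and the output is within $1/B$ of a law in which the key and the output are independent of $a^*$. The expected revenue is thus at most $\eta+3/k$, which is at most $\rho$ for large $C$. ∎

Taking $b$ and $B$ polynomial in $k$ gives the ratio $O(\log^4k/k)$. Section III-C shows that this is tight up to the logarithmic factor.

### B. Several Rounds

Fix $r,k\ge1$, let $h=\lfloor k^{1/7^r}\rfloor$, and assume $h\ge49r^6$. We construct ad sets $\mathcal A_r,\dots,\mathcal A_0$, of sizes $n_r,\dots,n_0$, and budgets $k_r,\dots,k_0$. The ads of the final instance are $\mathcal A_0$.

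Start with $\mathcal A_r=[h]$ and $k_r=1$. For $\ell=r,\dots,1$, set

$$d_\ell=7rh\,n_\ell,\qquad L_\ell=\begin{cases}d_\ell h^2&\ell\ge2,\\ \lfloor k/k_1\rfloor&\ell=1,\end{cases}\qquad k_{\ell-1}=k_\ell L_\ell,$$

$$\beta_\ell=\frac1{rh\,k_{\ell-1}},\qquad M_\ell=\frac{4n_\ell L_\ell}{\beta_\ell},\qquad\mathcal A_{\ell-1}=\mathcal A_\ell\times[L_\ell]\times[M_\ell].$$

*Fact 5.3:* We have $L_1\ge d_1h^2$, $k/2\le k_0\le k$, and $n_0\le k^5$.

*Proof:* The definitions give $k_\ell\le n_\ell$ and $n_{\ell-1}=4rh\,n_\ell^2L_\ell^2k_{\ell-1}$. Since $7r\le h$, we have $d_\ell h^2\le h^4n_\ell$. Hence $n_{\ell-1}\le h^{14}n_\ell^6$ for $\ell\ge2$, and induction gives $\log_hn_1\le3.8\cdot6^{r-1}-2.8$. Therefore

$$k_1d_1h^2\le h^4n_1^2\le h^{7.6\cdot6^{r-1}-1.6}\le h^{7^r}\le k.$$

This proves the first two claims. Finally, $4rh\,n_1^2\le L_1^2$, so $n_0\le L_1^4k_0\le k^5$. ∎

**The layers.** Layer $\ell$ encrypts a set $S_\ell\subseteq\mathcal A_\ell$. Take $P_0,P_1$ from Lemma 4.3 with $t=h$ and $d=d_\ell$. Independently for each $a\in\mathcal A_\ell$, draw $y_a$ from $P_1$ if $a\in S_\ell$ and from $P_0$ otherwise. Output $S_{\ell-1}=\mathrm{Emb}_{\kappa_\ell}(y)$, with parameters $n_\ell,L_\ell,M_\ell,\beta_\ell$.

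The moments of $y$ up to degree $h$ do not depend on $S_\ell$. By Lemma 4.2, every layer is $2^{-h}$-hiding.

**The instance.** Choose all keys and $a^*\in[h]$ independently and uniformly. Let $D$ be the distribution of $S_0$ when $S_r=\{a^*\}$.

Say that a user has a *fault* in layer $\ell$ if $y_a\ne\mathbf 1[a\in S_\ell]$ for some $a$. Whatever $S_\ell$ is, this has probability at most $7n_\ell/d_\ell=1/(rh)$. So a user has any fault at all with probability at most $1/h$.

*Lemma 5.4:* Every instance has $\mathrm{OPT}\ge1-1/h$. For fixed keys and $b\ge1$, every fixed set of at most $bk$ ads earns at most $(4b+1)/h$ on average over $a^*$.

*Proof:* Let $K_r=\{a^*\}$, and let $K_{\ell-1}$ consist of the true ads of all groups $a\in K_\ell$. Then $|K_0|=k_0\le k$. Without faults, if $S_\ell$ meets $K_\ell$, then $S_{\ell-1}$ meets $K_{\ell-1}$. This proves the first claim.

For the second claim, define

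$$w_\ell=\max_{e\in\mathcal A_\ell}\Pr[e\in S_\ell\text{ and there is no fault in layers }\ell+1,\dots,r],$$

where the probability includes the choice of $a^*$. Then $w_r=1/h$.

Without a fault in layer $\ell$, an ad $(a,i,s)$ can enter $S_{\ell-1}$ in only two ways. Either it is in the background, or $a\in S_\ell$ and $i$ is the single row chosen in group $a$. Thus $w_{\ell-1}\le\beta_\ell+w_\ell/L_\ell$, which is equivalent to

$$k_{\ell-1}w_{\ell-1}\le\frac1{rh}+k_\ell w_\ell .$$

It follows that $k_0w_0\le2/h$. By a union bound, a set of at most $bk\le2bk_0$ ads earns at most $1/h+2bk_0w_0\le(4b+1)/h$. ∎

The main theorem follows.

*Theorem 5.5:* Let $r,k\ge1$ and $h=\lfloor k^{1/7^r}\rfloor\ge49r^6$. There is a distribution over coverage instances with at most $k^5$ ads such that:

1. every instance has $\mathrm{OPT}\ge1-1/h$;
2. for every $b\ge1$, every $e^{\sqrt h}$-bounded $r$-round protocol that outputs at most $bk$ ads has expected revenue at most $6b/h$.

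*Proof:* Let $B=e^{\sqrt h}$. Since $\sqrt h\ge7r^3$, we have $\ln B\ge7r^3$ and $2^{-h}\le B^{-3r}$. So Theorem 4.1 applies to the layers.

Compare the real execution with one in which every plaintext is $\emptyset$. In the latter, the keys and the output are independent of $a^*$. By Lemma 5.4, the expected revenue in the real execution is at most $(4b+1)/h+1/B$. This is at most $6b/h$, because $B\ge h$. ∎

*Corollary 5.6:* Fix $C\ge1$. Consider an $\exp((\ln k)^C)$-bounded protocol that outputs $k$ ads. Suppose it earns at least $\mathrm{OPT}/(\ln k)^C$ in expectation on all coverage instances with at most $k^5$ ads and $\mathrm{OPT}\ge1/2$. Then it uses at least $(1-o(1))\log_7\ln k$ rounds.

*Proof:* Let $r$ be the largest integer with $7^r\le\ln k/((2C+2)\ln\ln k)$. For large $k$ we have $h\ge(\ln k)^{2C+1}\ge49r^6$. A protocol with at most $r$ rounds can be padded to exactly $r$ rounds, and it is $e^{\sqrt h}$-bounded. By Theorem 5.5, on some instance with $\mathrm{OPT}\ge1/2$ it earns at most $6/h<1/(2(\ln k)^C)$. ∎

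### C. One More Round

*Proposition 5.7:* On the instances of Theorem 5.5, an $(r+1)$-round protocol with $\mathrm{poly}(k)$ users outputs $K_0$ with probability at least $1-1/k$. This holds in either model, for fixed $\sigma$ or $\epsilon$.

*Proof:* Suppose that $\kappa_1,\dots,\kappa_\ell$ are known, where $0\le\ell\le r$. For $e\in\mathcal A_\ell$, let $K(e)\subseteq\mathcal A_0$ be obtained from $\{e\}$ by repeatedly replacing each ad with the true ads of its group. The server knows these sets.

Let $\pi_1$ be the probability that $S_0$ meets $K(e)$ when $e\in S_\ell$, and let $\pi_0$ be this probability when $e\notin S_\ell$. Groups are encrypted independently and symmetrically, so neither number depends on $e$.

We have $\pi_1\ge1-1/h$. If $e\notin S_\ell$, then meeting $K(e)$ requires a fault or a background ad among the true descendants of $e$. Hence $\pi_0\le1/h+\sum_ik_{i-1}\beta_i\le2/h$. Thus

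$$\Pr[S_0\cap K(e)\ne\emptyset]=\pi_0+(\pi_1-\pi_0)\Pr[e\in S_\ell],\qquad\pi_1-\pi_0\ge\tfrac12 .$$

In round $\ell+1$, the server estimates all these probabilities to within $1/(20k)$.

Suppose $\ell<r$, and consider any row of layer $\ell+1$. Its true ad is more likely to be in $S_\ell$ than each of its other ads, by $(1-\beta_{\ell+1})\mu/L_{\ell+1}\ge1/(4k)$. Here $\mu\ge1/2$ is the common mean of $P_0$ and $P_1$. The estimates therefore reveal $\kappa_{\ell+1}$. For $\ell=r$ they reveal $a^*$. Each round estimates at most $k^5$ means, so Section III-C gives the bound on users. ∎

## VI. An Algorithm for $r$ Rounds

We complement the lower bounds with a protocol for arbitrary revenues $u(c,a)\in[0,1]$. Assume $n\ge2$ and $k\le n$.

Draw $c\sim D$ and a uniform $v\in[0,1]$, and let $S=\{a:u(c,a)\ge v\}$. Then $\mathrm{Rev}(A)=\Pr[A\cap S\ne\emptyset]$. For $x\in\mathbb R_{\ge0}^n$, write $x(S)=\sum_{a\in S}x_a$ and define

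$$\Phi(x)=\mathbb E\frac{x(S)}{1+x(S)},\qquad G_a(x)=\frac{\partial\Phi}{\partial x_a}(x)=\mathbb E\frac{\mathbf 1[a\in S]}{(1+x(S))^2}.$$

The function $\Phi$ is concave and nondecreasing. Each $G_a$ is nonincreasing, and is the mean of a $[0,1]$-valued function of the context.

**Algorithm 1** Growing a fractional set of ads.

```
Grow(threshold γ)
  g ← n^(1/r);  x_a ← k/n for all a;  all ads are active
  repeat r times
    estimate every G_a(x), clipping to [0,1]          (one round)
    deactivate every ad whose estimate is below γ
    x' ← x with each active coordinate multiplied by g
    if Σ x'_a ≥ 3k/2 then
      return the point between x and x' of total 3k/2, marked full
    x ← x'
  return x, marked not full
```

*Proposition 6.1:* For $\alpha\in(0,1)$ and fixed $\sigma$ or $\epsilon$, there is an $r$-round protocol in either model that outputs at most $k$ ads with expected revenue at least $(\mathrm{OPT}-\alpha)/(12n^{1/r})$. Its number of users and its running time are $\mathrm{poly}(n,r,1/\alpha)$.

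*Proof:* Let $\tau=\alpha/(12k)$. Run Grow in parallel for $\gamma=0,\tau,2\tau,\dots$, up to the first value above $1$. Use enough users that all estimates are within $\tau$ with probability at least $1-\alpha/2$, and assume that they are.

An ad that stayed active for all $r$ rounds would reach $x_a=k$ and make the run full. So the first run is full, and in a run that is not full every ad is eventually deactivated. The last run is not full. Choose $\gamma$ such that its output $x$ is full and the output $\tilde x$ for $\gamma+\tau$ is not.

For $0\le\lambda\le(g-1)z$ we have

$$\frac{z+\lambda}{1+z+\lambda}-\frac z{1+z}\ge\frac\lambda{g(1+z)^2}.$$

Each step of the full run therefore raises $\Phi$ by at least $(\gamma-\tau)/g$ times the mass it adds. The run adds mass $k/2$, so $\Phi(x)\ge(\gamma-\tau)k/(2g)$.

In the other run, $G_a(\tilde x)\le\gamma+2\tau$ for all $a$. Adding $1$ to each coordinate of an optimal set makes $\Phi$ at least $\mathrm{OPT}/2$. Concavity then gives $\Phi(\tilde x)\ge\mathrm{OPT}/2-k(\gamma+2\tau)$.

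The vector $y=(x+\tilde x)/3$ has total mass at most $k$, and

$$\Phi(y)\ge\frac13\Big(\Phi(x)+\frac{\Phi(\tilde x)}{2g}\Big)\ge\frac{\mathrm{OPT}-\alpha/2}{12g}.$$

Make $k$ independent draws, each selecting ad $a$ with probability $y_a/k$ and nothing with the remaining probability. They meet $S$ with probability at least $1-e^{-y(S)}\ge y(S)/(1+y(S))$. The expected revenue is thus at least $\Phi(y)$. Accounting for the failure probability gives the claim. ∎

With $r=\lceil\log_2n\rceil$, the protocol earns at least $(\mathrm{OPT}-\alpha)/24$.

## VII. Conclusion

When the server is limited to Gaussian sums or pure locally private messages, the number of rounds determines how well it can select ads in the worst case. With polynomially many users, one round is barely better than sending a single ad, and every fixed number of rounds loses a polynomial factor. A constant-factor guarantee for general context distributions therefore needs statistics gathering and ad selection to alternate an unbounded number of times.

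We have not determined the exact number of rounds. For polynomially many ads and users and constant $\mathrm{OPT}$, it lies between $\Omega(\log\log k)$ and $O(\log k)$. Each of our layers enlarges the instance polynomially, and a more compact encryption would improve the lower bound.
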